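# Separation-network synthesis with economies of scale: a linear-size super-structure and an approximation scheme for one feed-stream

Claude

*Autonomous unpublished manuscript*

## Abstract

When the cost of a sharp separator is proportional to its load, a rigorous super-structure reduces separation-network synthesis to linear programming. The reduction fails under economies of scale such as the six-tenths rule. This paper treats one feed-stream, exactly specified multicomponent products, and costs that scale with exponents between fixed bounds $0<\beta\le\alpha<1$. It is proved that every network, whatever its size and recycles, can be replaced by a tree of small modules at no more than $1+\varepsilon$ times the cost. The size of a module depends only on $\varepsilon$, $\alpha$ and $\beta$. Hence a super-structure whose number of separators is linear in the number of components comes within any prescribed tolerance of the global optimum. For a fixed number of products, a network within that tolerance is found in polynomial time. For an unrestricted number of products this is impossible unless $\mathsf P=\mathsf{NP}$. Even then, and for arbitrary nondecreasing concave costs, the best conventional sequence with bypasses costs at most $2e$ times the optimum.

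*Keywords:* Process synthesis; Separation network; Super-structure; Concave cost; Approximation scheme

## 1. Introduction

Global optimization over a super-structure says nothing about the networks that the super-structure omits. Kovács, Ercsey, Friedler and Fan (2000) demonstrated this for separation-network synthesis (SNS) by improving on optima computed by Quesada and Grossmann (1995). They called a super-structure rigorous if no other network can do better, and they constructed one for costs proportional to the load. Their proof removes loops by duplicating separators, which is free under such costs.

With economies of scale, duplication is no longer free. Optimal networks with recycles and with repeated separators have been exhibited (Kovács, Friedler & Fan, 1993; Kovács, Ercsey, Friedler & Fan, 1998). Further work has addressed exact super-structures for several feed-streams (Kovács, Ercsey, Friedler & Fan, 1999) and separators of different classes (Heckl, Kovács, Friedler, Fan & Liu, 2007). To the author's knowledge, none of it gives a polynomial-time method for concave costs with a guarantee against *all* networks. Such guarantees are scarce in process systems engineering generally (Letsios et al., 2019).

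The present paper supplies one for a single feed-stream. Its main result is a counterpart of the loopless-network theorem of Kovács et al. (2000) for strict economies of scale: at an arbitrarily small relative cost, all loops can be confined to modules of bounded size. This yields an approximation scheme for any fixed number of products, and the restriction on the number of products is shown to be necessary unless $\mathsf P=\mathsf{NP}$.

The averaging over shifted thresholds used below is due to Hochbaum and Maass (1985) and Baker (1994). The plan of repairing a solution until dynamic programming can find it follows Arora (1998).

## 2. ε-rigorous super-structure

The class of problems is specified first, and the structure of near-optimal networks is then described.

### 2.1. Class of SNS problems

The components $1,\dots,n$ are ranked. The feed-stream carries component $c$ at rate $w_c>0$. Product $p\in\{1,\dots,P\}$ must receive exactly the fraction $q_p(c)$ of that component, where $\sum_pq_p(c)=1$.

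A separator of type $z$ makes *cut* $z$: it sends the components $c\le z$ to its top outlet and the others to its bottom outlet. A *network* has finitely many separators. The feed-stream and every outlet may be divided in any ratios among the inlets of the separators and the products. Recycles and repeated types are therefore unrestricted.

Dividers and mixers are free. A separator of type $z$ with total inlet flow, or load, $L$ costs $g_z(L)$, where $g_z(0)=0$. The infimum of the costs of all feasible networks is denoted by OPT. Unless stated otherwise, there are fixed exponents $0<\beta\le\alpha<1$ such that

$$0<t^{\beta}g_z(L)\le g_z(tL)\le t^{\alpha}g_z(L)\qquad(L>0,\ t\ge1).\tag{1}$$

This covers $d_zL^{0.6}$ with arbitrary degrees of difficulty $d_z>0$. It also covers sums of powers with exponents in $[\beta,\alpha]$, which may differ between types. By (1), $g_z$ is increasing and $g_z(L)/L$ is decreasing, so $g_z$ is subadditive.

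**Definition.** A network with adjustable splitting ratios is an *$\varepsilon$-rigorous super-structure* for a class of problems if, for every instance, the infimum of its feasible costs is at most $(1+\varepsilon)\mathrm{OPT}$.

### 2.2. Module trees

An *interval* $I$ is a set of consecutive components. Cut $z$ is *inside* $I$ if $z,z+1\in I$. Write $|u|=\sum_pu_p$ and

$$w(I)=\sum_{c\in I}w_c,\qquad m_p(I)=\min_{c\in I}q_p(c),\qquad \Omega(I)=1-|m(I)|.$$

Thus $\Omega(I)=0$ exactly when $q$ is constant on $I$.

A *state* is a pair $(I,u)$ with $u\in\mathbb R^P$ and $0\le u\le m(I)$. It records that product $p$ has received the fraction $u_p$ of every component of $I$. The remaining fraction $\varphi=1-|u|$ of these components forms one stream. A *bypass* sends part of that stream to the products, raising $u$ to any $u'\le m(I)$.

A *module* acts on the stream of a state. It has a nonempty set $Z$ of cuts inside $I$, which partition $I$ into *cells* $C_1,\dots,C_r$. It consists of two parts.

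- The *sorter* is an ordinary sharp sequence with one separator for each cut in $Z$. Its $r$ outlets are the outlets of the module.
- The *core* is a possibly empty collection of separators with types in $Z$. The inlet of the module is divided among the core separators and the sorter inlet. Each core outlet is divided among the core separators, the sorter inlet and the products.

No separator of the module distinguishes two components of one cell. The module therefore delivers a common fraction $a_{jp}$ of each component of $C_j$ to product $p$. Its $j$th outlet is the stream of the state $(C_j,u+\varphi a_j)$, where we require $u+\varphi a_j\le m(C_j)$.

A *module tree* starts from the state $(\{1,\dots,n\},0)$ and alternates bypasses and modules until everything is delivered. It has *order* $K$ if each module has at most $K$ cuts and at most $K$ core separators.

**Theorem 1.** *Consider SNS with one feed-stream and costs satisfying (1), and let $0<\varepsilon\le1$. There is an integer $K=\exp(O(1/\varepsilon))$, depending only on $\varepsilon$, $\alpha$ and $\beta$, such that every feasible network can be replaced by a feasible module tree of order $K$ costing at most $1+\varepsilon$ times as much.*

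All proofs are given in Appendix A. Every loop of a module tree lies within one core. Moreover, each cut belongs to at most one module, which gives the following.

**Corollary.** *For this class of problems, $K+1$ separators of each type, fully interconnected, form an $\varepsilon$-rigorous super-structure. It has $(K+1)(n-1)$ separators, regardless of the number of products, the flow rates and the degrees of difficulty.*

This is the super-structure of Floudas (1987) with each separator repeated a constant number of times.

The proof of Theorem 1 ranks the separators of the given network by their *price*, the cost per unit of load. At widely spaced price thresholds, the material bound for a dearer separator is collected, remixed and sorted. Remixing destroys nothing that the sorter cannot restore, because components that have not been separated from one another are still in feed proportions. Economies of scale make the sorter cheap unless much of the cost lies near a threshold, and a random shift of the thresholds prevents that.

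## 3. Mathematical programming model

### 3.1. A fixed number of products

Dynamic programming over intervals is classical for sequences with pure products (Hendry & Hughes, 1972). Theorem 1 lets it compete with arbitrary networks. The model has two small parameters, $\eta$ and $\delta$, where $1/\eta$ is an integer. They depend only on $\varepsilon,\alpha,\beta,P$ and are fixed in Appendix A.

Let $\Delta$ be the least nonzero value of $|q_p(c+1)-q_p(c)|$, or $1$ if there is none. Put $B=1+\log_2(1/\Delta)$. Note that $\Omega(I)>0$ implies $\Omega(I)\ge\Delta$.

If $\Omega(I)=0$, let $G(I)=\{m(I)\}$. Otherwise let $G(I)$ consist of the vectors $0\le u\le m(I)$ for which some power of two $h\in[\delta\Delta/2,1]$ satisfies

$$u\in h\mathbb Z^P,\qquad 1-|u|\le(2/\delta+P)h.\tag{2}$$

A *template* is a module with at most $K$ cuts and $K$ core separators, in which the order of the cuts is given but their positions are not. Its numerical data are restricted as follows.

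- At each divider, the ratios leading to core separators and products have the form $(1-\eta)\eta k$, with nonnegative integers $k$ whose sum is at most $1/\eta$. The remainder goes to the sorter.
- Each cell $j$ carries a weight bound $\omega_j\in\{\eta^2,2\eta^2,\dots,1\}$.

There are finitely many templates, and they do not depend on the instance. The linear balances of a template determine the vectors $a_j$. They also determine the flow $v_{sj}$ through separator $s$ per unit inlet flow of cell $j$.

Put $V(I,m(I))=0$ when $\Omega(I)=0$. For the other intervals and $u\in G(I)$, put

$$V(I,u)=\min\Big\{\sum_sg_{z(s)}\Big(\varphi\,w(I)\sum_jv_{sj}\omega_j\Big)+\sum_jV(C_j,u_j)\Big\}\tag{3}$$

subject to

$$w(C_j)\le\omega_jw(I),\qquad u_j\in G(C_j),\qquad u_j\ge u+\varphi a_j.\tag{4}$$

The minimum is over templates, positions of their cuts and vectors $u_j$; $z(s)$ is the resulting type of $s$. An empty minimum is infinite. The algorithm evaluates (3) in order of increasing interval length and returns the network for the best $u\in G(\{1,\dots,n\})$.

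**Theorem 2.** *Consider SNS with one feed-stream, rational $w$ and $q$, and costs satisfying (1). Model (2)–(4) yields a network with rational splitting ratios that meets the product specifications exactly and costs at most $(1+\varepsilon)\mathrm{OPT}$. It needs at most $f(\varepsilon,\alpha,\beta,P)\,n^4B^2$ arithmetic operations and cost evaluations, for some function $f$. Evaluations with relative error $\varepsilon/20$ suffice.*

Since $B$ is at most proportional to the input length, the method is polynomial for fixed $\varepsilon$ and $P$. The degree of the polynomial depends on neither.

### 3.2. An unrestricted number of products

The vector $u$ is carried in (3) because bypassing as much as possible is not always optimal (Example 3). Deciding which bypasses to withhold is hard.

**Theorem 3.** *Fix a rational $\alpha\in(0,1)$. Consider SNS with one feed-stream, costs $d_zL^\alpha$ and an unrestricted number of products. There is an $\varepsilon_0>0$ such that, unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm always finds a network costing at most $(1+\varepsilon_0)\mathrm{OPT}$.*

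A constant factor is nevertheless attained by a conventional sequence with bypasses, the kind of design studied by Wehe and Westerberg (1987). Here this means a module tree whose modules have one cut and no core. The separator acting on $I$ then has load at least $\Omega(I)w(I)$, with equality under maximal bypass. The best such sequence costs $Y(\{1,\dots,n\})$, where $Y(I)=0$ if $\Omega(I)=0$, and otherwise

$$Y(I)=\min_{z\text{ inside }I}\big\{g_z(\Omega(I)w(I))+Y(I_{\le z})+Y(I_{>z})\big\}.\tag{5}$$

This takes $O(n^3+n^2P)$ operations.

**Theorem 4.** *In place of (1), let the $g_z$ be any nondecreasing concave functions with $g_z(0)=0$; fixed charges are allowed. For one feed-stream, the sequence given by (5) costs at most $2e\,\mathrm{OPT}$. If all types have the same proportional cost, the factor is $2$, and this is best possible.*

*For $F$ feed-streams, each occupying an interval, every network can be replaced by one sequence with bypasses per feed-stream at no more than $\max\{F,2e\}$ times the cost. For proportional costs the factor is $2e$ for every $F$.*

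## 4. Examples

### 4.1. Example 1

Example 3 of Kovács et al. (2000) has $w=(15,20,10,15)$, two products with $q_1=(\frac13,\frac12,\frac25,\frac23)$, and proportional costs with $d=(2.5,3,1.5)$. Recursion (5) makes cuts 3, 1 and 2, in that order, with loads 20, 7.5 and 3. The cost is 57.75, against their optimum of 54.25.

### 4.2. Example 2

Let $w_c=1$ and $g_z(L)=L$. For each cut $z$ there are two products. One takes the fraction $1/(n-1)$ of every component $c\le z$, and the other takes that fraction of every $c>z$. Then $n-1$ parallel separators are feasible and cost $n$.

Let $\ell(I)$ be the number of components in $I$. Here $\Omega(I)=(\ell(I)-1)/(n-1)$, so a sequence must make every cut. Let $X=\sum\ell(I)^2$, summed over the $n-1$ intervals that it splits. Induction gives $X\ge2n(n-1)$, and the Cauchy–Schwarz inequality gives $\sum\ell(I)\le X/\sqrt{2n}$. The sequence therefore costs

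$$\frac{X-\sum\ell(I)}{n-1}\ \ge\ 2n\Big(1-\frac1{\sqrt{2n}}\Big).$$

Thus the factor 2 in Theorem 4 cannot be lowered.

### 4.3. Example 3

There are nine units of each of three components. One unit has flow rate $\sigma$, $1$ and $\sigma$, respectively, and both cuts cost $L^\alpha$. The products, in units, are $(1,5,3)$, $(2,4,0)$ and $(6,0,6)$.

Send $(6,6,6)$ to cut 1, obtaining $(6,0,0)$ and $(0,6,6)$. Send half of the latter, with the remaining feed, to cut 2, obtaining $(3,6,0)$ and $(0,0,6)$. The products are

$$(0,3,3)+\tfrac13(3,6,0),\qquad\tfrac23(3,6,0),\qquad(6,0,0)+(0,0,6).$$

The cost is $(6+12\sigma)^\alpha+(6+9\sigma)^\alpha$.

One unit of feed could have been bypassed to the first product. By Lemma A3 below, every network that does so costs at least $2\cdot6^\alpha+\gamma$, with $\gamma>0$ independent of $\sigma$. Maximal bypass is therefore not optimal for small $\sigma$.

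## 5. Conclusions

For one feed-stream and costs satisfying (1), a bounded number of separators of each type and loops of bounded extent suffice to approach the optimum over all networks. For power-law costs, the problem has an approximation scheme when the number of products is fixed. When it is not, a constant factor is attainable, but a scheme is not unless $\mathsf P=\mathsf{NP}$.

The constants $K$ and $f$ obtained here are far too large for direct computation, whereas recursion (5) is immediately usable. Theorems 1 and 2 are not proved for fixed charges or for several feed-streams. With several feed-streams, remixing can destroy information that no sorter restores, so a further idea is needed.

## Appendix A. Proofs of Theorems

Flows are interpreted by following a *molecule*, which chooses its direction at each divider with probabilities equal to the splitting ratios. Any nonnegative solution of the balances for component $c$ dominates $w_c$ times the expected numbers of visits. These expectations are therefore finite, and the molecule reaches a product with probability one. Any excess flow is idle circulation and can be discarded without raising the cost.

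Hence the flow of $c$ through a separator is $w_c$ times the expected number of visits, and $q_p(c)$ is the probability of ending in $p$. Separators with zero load are deleted from a given network. The load of separator $s$ is written $L_s$.

### A.1. Proof of Theorem 1

Fix a feasible network $N$. Let $S(I)$ be the set of its separators whose cuts are inside $I$. Every other separator treats all components of $I$ alike. The probability $u_p(I)$ of reaching product $p$ before $S(I)$ is therefore the same for all $c\in I$. With $\varphi(I)=1-|u(I)|$, we have

$$u(I)\le m(I),\qquad u(I)\le u(J)\ \text{ for }J\subseteq I,\qquad\varphi(I)w(I)\le\sum_{s\in S(I)}L_s.\tag{A1}$$

**Lemma A1.** *Let $Z$ be a nonempty set of cuts inside $I$, let $H\subseteq S(I)$ have its types in $Z$, and choose any sorter for $Z$. There is a module with core $H$ and this sorter which, followed by bypasses, takes $(I,u(I))$ to the states $(C,u(C))$ of its cells. Each $s\in H$ has load at most $L_s$, and the flow into the sorter is at most $\sum_{s\in S(I)\setminus H}L_s$.*

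*Proof.* Observe a molecule of $c\in I$ in $N$ only when it reaches $S(I)$ or a product. From the feed-stream or a given outlet, the distribution of the next observed position does not depend on $c$. Use these distributions as splitting ratios, redirecting every arrival in $S(I)\setminus H$ to the sorter. At the module inlet, condition on reaching $S(I)$. Dividers that carry no flow are set arbitrarily.

A molecule in the module now follows its observed route in $N$ until it first reaches $S(I)\setminus H$. This gives both bounds on the flows.

For a cell $C$, the total fraction delivered to $p$ so far is the probability of reaching $p$ before $S(I)\setminus H$. Since $S(C)\subseteq S(I)\setminus H$, this is at most $u_p(C)$. A bypass supplies the difference. ∎

**Lemma A2.** *Suppose that $\lambda>0$ and $\theta_z>0$ satisfy $g_z(\theta_z)\le\lambda\theta_z$ for all $z\in Z$. Then there is a sorter for $Z$ whose cost on any stream of total flow $M$ is at most*

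$$\Gamma\lambda\Big(M+\sum_{z\in Z}\theta_z\Big),\qquad\text{where }\ \Gamma=1+\frac{2}{1-(3/4)^{1-\alpha}}.$$

*Proof.* By (1), $g_z(y)\le\lambda\theta_z+\lambda\theta_z^{1-\alpha}y^\alpha$ for all $y\ge0$.

Build the sorter recursively. Suppose that the current interval carries flow $y$ and has $k\ge1$ cuts of $Z$ inside it, whose $\theta$-values sum to $\Theta$. At least $k/2$ of these cuts leave at most $3k/4$ cuts on either side. Among them choose $z$ with the least $\theta_z$. Then $\theta_z\le2\Theta/k$, so

$$g_z(y)\le\lambda\theta_z+2\lambda k^{-(1-\alpha)}(\Theta+y).$$

Sum this over the sorter. Each component contributes to $y$, and each cut to $\Theta$, along a single chain of intervals. Along such a chain, $k$ is multiplied by at most $3/4$ at each step and ends at a value of at least 1. The sum of $k^{-(1-\alpha)}$ along the chain is thus at most $1/(1-(3/4)^{1-\alpha})$. ∎

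*Price classes.* Let $\kappa_s$ be the cost of separator $s$ in $N$, let $\kappa=\sum_s\kappa_s$, and let $\pi_s=\kappa_s/L_s$. Define

$$\ln R=\frac{2\Gamma(2+1/\beta)}{\varepsilon},\qquad K=\Big\lceil\frac{2\Gamma R^{1/(1-\alpha)}}{\varepsilon}\Big\rceil.$$

Take $U$ uniform in $[0,1)$. For integers $i$ put

$$\lambda_i=R^{i+U},\qquad S_i=\{s:\lambda_{i-1}<\pi_s\le\lambda_i\}.$$

*Construction.* We maintain a partition of the components into intervals $I$, each in state $(I,u(I))$. Initially there is one interval, whose state is reached by a bypass. The nonempty classes $S_i$ are processed in increasing order. Before class $i$ is processed, the cuts of all lower classes have been made. Thus every separator in a current set $S(I)$ has price above $\lambda_{i-1}$.

*Step (a).* List $S_i$ in order of type and mark every $K$th separator. Choose the offset so that the marked separators carry at most $1/K$ of the cost of $S_i$. For a marked $s$, put $\theta=R^{1/(1-\alpha)}L_s$. By (1),

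$$g_{z(s)}(\theta)\le\theta\pi_s/R\le\lambda_{i-1}\theta\le R^{1/(1-\alpha)}\kappa_s.$$

In each current interval $I$, apply Lemma A2 with $\lambda=\lambda_{i-1}$ to the marked cuts inside $I$. Realize the resulting sorter as a succession of one-cut modules without cores, using Lemma A1. The load at a subinterval $J$ is $\varphi(J)w(J)\le\varphi(I)w(J)$, so the intervening bypasses only lower the cost. By (A1), the total cost of this step is at most

$$\Gamma\Big(\lambda_{i-1}\sum_{\pi_s>\lambda_{i-1}}L_s+\frac{R^{1/(1-\alpha)}}K\sum_{s\in S_i}\kappa_s\Big).\tag{A2}$$

*Step (b).* For each current interval $I$, the set $H=S_i\cap S(I)$ now occupies consecutive unmarked places in the list. It therefore has fewer than $K$ members. If $H$ is nonempty, apply Lemma A1 with core $H$ and with $Z$ the set of its types.

To choose the sorter, put $\theta=(\pi_s/\lambda_i)^{1/(1-\beta)}L_s$ for $s\in H$. By (1),

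$$g_{z(s)}(\theta)\le\lambda_i\theta=\kappa_s(\pi_s/\lambda_i)^{\beta/(1-\beta)}\le\kappa_s(\pi_s/\lambda_i)^\beta.$$

Use Lemma A2 with $\lambda=\lambda_i$. Every member of $S(I)\setminus H$ has price above $\lambda_i$. The sorters of this step therefore cost at most

$$\Gamma\Big(\lambda_i\sum_{\pi_s>\lambda_i}L_s+\sum_{s\in S_i}\kappa_s(\pi_s/\lambda_i)^\beta\Big).\tag{A3}$$

All cuts of class $i$ have now been made. After the last class, every current $S(I)$ is empty, so everything has been delivered. The result is a feasible module tree of order $K$.

*Cost.* Each separator of $N$ occurs in at most one core, with no larger load. The cores thus cost at most $\kappa$. For each $s$, integration over $U$ gives

$$\mathbb E\sum_{i:\lambda_i<\pi_s}\frac{\lambda_i}{\pi_s}=\frac1{\ln R},\qquad\mathbb E\sum_{i:\lambda_i\ge\pi_s}\Big(\frac{\pi_s}{\lambda_i}\Big)^\beta=\frac1{\beta\ln R}.$$

Since $L_s=\kappa_s/\pi_s$, the expected sum of (A2) and (A3) over all $i$ is at most

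$$\Gamma\kappa\Big(\frac{2+1/\beta}{\ln R}+\frac{R^{1/(1-\alpha)}}K\Big)\le\varepsilon\kappa.$$

Fix a value of $U$ for which that sum is at most $\varepsilon\kappa$. This proves the theorem. ∎

### A.2. Proof of Theorem 2

A solution of (3) and (4) describes a feasible module tree with rational ratios. Its true loads do not exceed the loads used in (3). It remains to show that the model has a cheap solution and to count the operations.

Take the tree constructed above from any feasible network of cost $\kappa$. Wherever $\Omega(I)=0$, replace the subtree on $I$ by a complete bypass.

*A sensitivity bound.* Let the *throughput* $T$ of a module be the sum of its core loads and the flow $M$ into its sorter. Its inlet flow is at most $T$. We claim that

$$\sum_{\text{modules}}\ \sum_{s\text{ in the module}}g_{z(s)}(T)\le A\kappa,\qquad A=3+2K(R+1).\tag{A4}$$

The modules of step (a) contribute exactly their costs, which total at most $\kappa$.

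For a module of step (b), write $\kappa(H)=\sum_{s\in H}\kappa_s$. For $s\in H$ we have $g_{z(s)}(T)\le\kappa_s+\lambda_iT$, and also $\lambda_iT\le R\kappa(H)+\lambda_iM$. Each sorter separator has the type of a different member of $H$. The module therefore contributes at most

$$2\kappa(H)+2K\big(R\kappa(H)+\lambda_iM\big).$$

The terms $\kappa(H)$ sum to at most $\kappa$. So do the terms $\lambda_iM$, by (A3) and the choice of $U$. This proves (A4).

Choose $\eta$ so that $\xi=(4K+2P+5)\eta$ satisfies $\xi^\beta A\le\varepsilon$, and put $\delta=(\eta/2)^{K+2}/P$.

*Rounding the states.* Let $(I,u)$ be the state entering a module. Let $h$ be the largest power of two not exceeding $\delta\varphi$, and round $u$ down to $\tilde u\in h\mathbb Z^P$. Since $\varphi\ge\Omega(I)\ge\Delta$, we have $\tilde u\in G(I)$. Moreover,

$$\varphi\le\tilde\varphi\le(1+P\delta)\varphi\le(1+\eta/2)\varphi.$$

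At a leaf of the tree, keep $\tilde u=u=m(I)$.

*Rounding the modules.* Replace each ratio $x$ leading to a core separator or a product by $(1-\eta)\eta\lfloor x/\eta\rfloor$, and send the remainder to the sorter. Round $w(C_j)/w(I)$ up to a multiple $\omega_j$ of $\eta^2$. This gives a template with $\tilde a_{jp}\le(1-\eta)a_{jp}$.

If $\tilde a_{jp}>0$, some route to $p$ passes through at most $K+1$ dividers, each with ratio at least $\eta/2$. In that case $\tilde a_{jp}\ge(\eta/2)^{K+1}$.

*Constraint (4).* Let $(C_j,u_j)$ be the next state in the tree, after its bypass, so that $u_j\ge u+\varphi a_j$. Either $u_j$ is not rounded, or its grid refines the grid of $u$. In both cases $\tilde u_j\ge\tilde u$, which settles the coordinates with $\tilde a_{jp}=0$. For the other coordinates,

$$\tilde u_{jp}\ge u_p+\varphi a_{jp}-\delta\varphi\ge\tilde u_p+(1+\eta)\varphi\tilde a_{jp}-\delta\varphi\ge\tilde u_p+\tilde\varphi\tilde a_{jp},$$

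because $(\eta/2)\tilde a_{jp}\ge\delta$.

*Loads.* The core loads do not increase, since $(1-\eta)\tilde\varphi\le\varphi$. Each divider diverts an additional fraction of at most $(K+P+1)\eta$ to the sorter, and the original flow through these dividers totals at most $2T$. The inlet flow increases by at most $\eta T$. Every sorter load thus increases by at most $(2K+2P+3)\eta T$.

Every divider of a template sends at least the fraction $\eta$ to the sorter, so $v_{sj}\le1/\eta$. Rounding the cell weights therefore adds at most $2(K+1)\eta T$ to any load used in (3).

Altogether, each load used in (3) exceeds the original one by at most $\xi T$. By (1),

$$g_z(L+\xi T)\le g_z(L)+\xi^\beta g_z(T).$$

By (A4), the model has a solution of value at most $(1+2\varepsilon)\kappa$. This holds for every feasible network, so its minimum is at most $(1+2\varepsilon)\mathrm{OPT}$. Running the method with $\varepsilon/5$ in place of $\varepsilon$ gives the stated factor and leaves room for the evaluation errors.

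*Operation count.* Fix $c\in I$. For $u\in G(I)$ we have $0\le q_p(c)-u_p\le1-|u|$. By (2), each $h$ admits at most $(2/\delta+P+1)^P$ vectors. Hence $G(I)$ has $O(B)$ members and there are $O(n^2B)$ states, with constants depending on $\varepsilon,\alpha,\beta,P$.

For a fixed state and template, the loads in (3) do not depend on the positions of the cuts. The objective is a sum of terms that depend on one cut or on two consecutive cuts. It is minimized by a shortest-path computation with $O(n^2)$ arcs, each requiring $O(B)$ operations to choose $u_j$. The total is $O(n^4B^2)$. ∎

### A.3. Proof of Theorem 3

A *unit* denotes one fixed fraction of the feed of each component.

**Lemma A3.** *Consider three consecutive components whose two inner cuts cost $L^\alpha$, and let a unit of the middle component have flow rate 1. Suppose that, apart from direct bypasses of the feed-stream, products $p$ and $p'$ receive*

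$$(x,\ 4+x,\ 2+x)\quad\text{and}\quad(2+x',\ 4+x',\ x')$$

*units of these components. Then the separators making the two cuts cost at least $2\cdot6^\alpha$. For each $\rho\in(0,1)$ there is a $\gamma=\gamma(\alpha,\rho)>0$ such that they cost at least $2\cdot6^\alpha+\gamma$ whenever $x,x'\le1-\rho$.*

*Proof.* Let $\mu$ measure, in units, the routes of the middle component that are not direct bypasses. Call the two cuts 1 and 2. Let $E_i$ be the event that a route visits a separator of type $i$, and let $p$ and $p'$ also denote the events of ending in those products.

A route outside $E_1$ is followed with the same measure by the first component. A route outside $E_2$ is followed with the same measure by the third. Therefore

$$\mu(E_1\cap p)\ge4,\quad\mu(E_1\cap p')\ge2,\quad\mu(E_2\cap p)\ge2,\quad\mu(E_2\cap p')\ge4.\tag{A5}$$

Let $l_s\le L_s$ be the flow of the middle component through $s$. Summing over the separators of either type, we obtain $\sum l_s\ge6$ and

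$$\sum l_s^\alpha\ge\Big(\sum l_s\Big)(\max l_s)^{\alpha-1}\ge\Big(\sum l_s\Big)^\alpha\ge6^\alpha.\tag{A6}$$

This proves the first assertion.

Suppose that the second fails. Then there is a sequence of instances and networks, with $x,x'\le1-\rho$, along which the cost of these separators tends to $2\cdot6^\alpha$. By (A6), both $\sum l_s$ and $\max l_s$ tend to 6 for each type $i$. Let $s_i$ attain the maximum.

Up to measure $o(1)$, every route in $E_i$ visits $s_i$ exactly once, and the four bounds (A5) are equalities. In particular, a molecule at $s_2$ ends in $p$ or $p'$ with probabilities tending to $1/3$ and $2/3$.

Let $r_1$ be the probability of later reaching $s_2$ from $s_1$, and $r_2$ that of later reaching $s_1$ from $s_2$. Routes visiting $s_1$ twice have measure at least $(6-o(1))r_1r_2$, so $r_1r_2\to0$. Pass to a subsequence and use the symmetry that exchanges the cuts and the products. We may then assume that $r_2\to0$.

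Let $y$ be the measure of the routes whose first visit to $s_2$ follows a visit to $s_1$. Up to $o(1)$, these are all the routes in $E_1\cap E_2$. By (A5) and the Markov property at $s_2$,

$$y/3+o(1)=\mu(E_1\cap E_2\cap p)\ge4+2-(4+x)\ge1+\rho.$$

But also $2y/3\le\mu(E_1\cap p')+o(1)=2+o(1)$, a contradiction. ∎

We use the following result of Alimonti and Kann (2000): for some $\rho_0>0$, it is NP-hard to approximate minimum vertex cover in cubic graphs within a factor $1+\rho_0$. Fix $\rho\in(0,1)$ with $1/(1-\rho)<1+\rho_0$, and take a rational $\gamma\le1$ from Lemma A3.

*The instance.* Let a cubic graph have $\nu$ vertices, with $\nu$ large, and minimum cover size $\tau$. It has $3\nu/2$ edges, so $\tau\ge\nu/2$.

The components are one leading component, followed by a triple for each edge. The feed-stream contains $\nu+8$ units of each. A unit of the leading component has flow rate $W=\nu^{\lceil2+3/\alpha\rceil}$. The units of a triple have flow rates $\nu^{-2},1,\nu^{-2}$. There is a product for each vertex and one further product. Their requirements, in units, are as follows.

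| Product | Leading component | Triple of edge $vv'$ |
|---|---|---|
| Vertex $v$ | 1 | (1, 5, 3) |
| Vertex $v'$ | 1 | (3, 5, 1) |
| Any other vertex | 1 | (1, 1, 1) |
| Further product | 8 | (6, 0, 6) |

Cuts inside triples are *inner* and cost $L^\alpha$. The others are *outer* and cost $dL^\alpha$. The rational number $d$ is chosen so that

$$\gamma\nu^{1-\alpha}/4\le D\le\gamma\nu^{1-\alpha}/2,\qquad\text{where }D=dW^\alpha.$$

The instance is constructible in polynomial time.

*Upper bound.* Take a minimum cover, and bypass one unit of feed to each vertex outside it. Separate the remaining $\tau+8$ units at all outer cuts, removing the leading component first. By the choice of $W$, this costs $D\tau^\alpha+O(1)$.

For each triple, select one endpoint of its edge in the cover, and bypass one unit to every other vertex of the cover. The nine remaining units pose the problem of Example 3 or its mirror image. Hence

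$$\mathrm{OPT}\le3\nu\,6^\alpha+D\tau^\alpha+O(1)=O(\nu).\tag{A7}$$

*Recovering a cover.* Take a network costing at most $(1+\varepsilon_0)\mathrm{OPT}$, where $\varepsilon_0\le1$. Suppose that it bypasses $1-x_v$ units of feed to vertex $v$, so that $0\le x_v\le1$. No feed can be bypassed to the further product. Thus $8+\sum_vx_v$ units go from the feed-stream to separators.

At most one of these units goes directly to inner separators, since otherwise the cost would be at least $W^\alpha\ge\nu^3$. By subadditivity, the outer separators cost at least $D(\sum_vx_v)^\alpha$.

Select the vertices with $x_v>1-\rho$. Let $a$ be their number and $b$ the number of edges that they leave uncovered. Adding one endpoint of each such edge gives a cover of size at most $k=a+b$; in particular, $k\ge\nu/2$. By Lemma A3, the network costs at least

$$3\nu\,6^\alpha+\gamma b+D(1-\rho)^\alpha a^\alpha\ \ge\ 3\nu\,6^\alpha+D(1-\rho)^\alpha k^\alpha.$$

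The last step uses $D(k^\alpha-a^\alpha)\le Dk^{\alpha-1}b\le\gamma b$. Since $D\tau^\alpha\ge\gamma\nu/8$, comparison with (A7) yields

$$\big((1-\rho)k/\tau\big)^\alpha\le1+O(\varepsilon_0+1/\nu)/\gamma.$$

For a sufficiently small fixed $\varepsilon_0$ and all large $\nu$, this gives $k\le(1+\rho_0)\tau$. Smaller graphs are solved by enumeration. ∎

### A.4. Proof of Theorem 4

The argument combines weight-balanced search trees (Mehlhorn, 1975) with randomly shifted geometric rounding, as used by Goemans and Kleinberg (1998). Searching with unequal test costs is studied by Laber, Milidiú and Pessoa (2002).

*A balancing rule.* Represent an interval $I$ by a segment of length $w(I)$, and declare some cuts inside it eligible. If all eligible cuts lie weakly on one side of the midpoint, make the one nearest to it. Otherwise choose between the two adjacent eligible cuts that enclose the midpoint, with probabilities making the mean position equal to the midpoint. Continue in both parts until no eligible cut remains.

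Let $C$ be one of the final cells, and put $h=w(C)$. We claim that the split intervals containing $C$ have expected total weight at most $2w(I)$. If $C$ is an end cell of $I$, the bound improves to $2w(I)-h$.

Use induction on the number of eligible cuts; the case of none is trivial. Normalize $w(I)=1$.

- In the one-sided case, the larger part is a final end cell, whose total is $1\le2-h$. The other part has weight at most $1/2$, and induction applies to its cells.
- In the two-sided case, suppose that $C$ is not between the two candidate cuts. The part containing $C$ has mean weight $1/2$, and an end cell remains an end cell. Induction gives both bounds.
- Finally, let $C=[\frac12-x,\frac12+y]$ lie between the candidates, so that it is not an end cell. The part containing it has mean weight $\frac12+\frac{2xy}{x+y}\le\frac{1+h}2$, and $C$ is an end cell of that part. The expected total is at most $1+(1+h)-h=2$.

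*A lower bound for any network.* Fix a feasible network, and let $\Lambda_z$ be the total load of its separators of type $z$. Start one molecule of each component as a single group. A group moves together until a separator with a cut inside it breaks it in two. The two parts then move independently. Each molecule has its correct distribution of routes.

Let $\mu(J,z)$ be the probability that a group equal to $J$ is broken at cut $z$. The components of an interval $I$ reach product $p$ together with probability at most $m_p(I)$. Therefore

$$\Lambda_z\ge\sum_J\mu(J,z)w(J),\qquad\Omega(I)\le\sum_{J\supseteq I}\ \sum_{z\text{ inside }I}\mu(J,z).\tag{A8}$$

In particular, only the cuts with $\Lambda_z>0$ need to be made. We use only these.

*Proportional costs.* Let coefficients $d_z>0$ be given, and take $U$ uniform in $[0,1)$. Round each $d_z$ up to a value $D_z$ of the form $e^{k+U}$, with $k$ an integer. Then $\mathbb E D_z=(e-1)d_z$. Build a random sequence by the balancing rule, taking as eligible in each interval its cuts of least rounded value. Write $z(I)$ for the cut applied to $I$.

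Fix a cut $z$ inside an interval $J$. The split intervals $I\subseteq J$ that have $z$ inside them form a chain. Along it, $D_{z(I)}$ is nondecreasing and at most $D_z$. For each rounded value, apply the claim at the first interval of the chain with that value, taking $C$ to contain component $z$. The intervals with that value have expected total weight at most $2w(J)$. Summing the geometric series of values and averaging over $U$ gives

$$\mathbb E\sum_{I\subseteq J,\ z\text{ inside }I}d_{z(I)}w(I)\le2w(J)\,\frac e{e-1}\,\mathbb ED_z=2e\,d_zw(J).$$

Multiply by $\mu(J,z)$, sum, and apply (A8). It follows that some sequence satisfies

$$\sum_Id_{z(I)}\Omega(I)w(I)\le2e\sum_zd_z\Lambda_z.\tag{A9}$$

There are finitely many sequences, so a limit extends this to $d_z\ge0$. If all $d_z$ are equal, no rounding is needed and the factor is 2. Example 2 shows that this factor is sharp.

*Concave costs.* Take a supporting line $g_z(L)\le b_z+d_zL$ with equality at $\Lambda_z$. Then $b_z,d_z\ge0$. A sequence makes each cut at most once, so by (A9) some sequence costs at most

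$$\sum_zb_z+2e\sum_zd_z\Lambda_z\le2e\sum_zg_z(\Lambda_z).$$

By subadditivity, $\sum_zg_z(\Lambda_z)$ is at most the cost of the given network.

For $F$ feed-streams, follow the molecules of each separately. This defines product fractions and loads for each feed-stream, and the loads of type $z$ add up to $\Lambda_z$. Apply (A9) to each feed-stream with the same $d_z$. The resulting sequences together cost at most $F\sum_zb_z+2e\sum_zd_z\Lambda_z$. This proves the remaining assertions, since $b_z=0$ for proportional costs. ∎

## References

Alimonti, P., & Kann, V. (2000). Some APX-completeness results for cubic graphs. *Theoretical Computer Science*, 237, 123–134.

Arora, S. (1998). Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *Journal of the ACM*, 45, 753–782.

Baker, B. S. (1994). Approximation algorithms for NP-complete problems on planar graphs. *Journal of the ACM*, 41, 153–180.

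Floudas, C. A. (1987). Separation synthesis of multicomponent feed streams into multicomponent product streams. *AIChE Journal*, 33, 540–550.

Goemans, M., & Kleinberg, J. (1998). An improved approximation ratio for the minimum latency problem. *Mathematical Programming*, 82, 111–124.

Heckl, I., Kovács, Z., Friedler, F., Fan, L. T., & Liu, J. (2007). Algorithmic synthesis of an optimal separation network comprising separators of different classes. *Chemical Engineering and Processing*, 46, 656–665.

Hendry, J. E., & Hughes, R. R. (1972). Generating separation process flowsheets. *Chemical Engineering Progress*, 68(6), 71–76.

Hochbaum, D. S., & Maass, W. (1985). Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM*, 32, 130–136.

Kovács, Z., Ercsey, Z., Friedler, F., & Fan, L. T. (1998). Redundancy in a separation-network. *Hungarian Journal of Industrial Chemistry*, 26, 213–219.

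Kovács, Z., Ercsey, Z., Friedler, F., & Fan, L. T. (1999). Exact super-structure for the synthesis of separation-networks with multiple feed-streams and sharp separators. *Computers & Chemical Engineering*, 23, S1007–S1010.

Kovács, Z., Ercsey, Z., Friedler, F., & Fan, L. T. (2000). Separation-network synthesis: global optimum through rigorous super-structure. *Computers & Chemical Engineering*, 24, 1881–1900.

Kovács, Z., Friedler, F., & Fan, L. T. (1993). Recycling in a separation process structure. *AIChE Journal*, 39, 1087–1089.

Laber, E. S., Milidiú, R. L., & Pessoa, A. A. (2002). On binary searching with nonuniform costs. *SIAM Journal on Computing*, 31, 1022–1047.

Letsios, D., Baltean-Lugojan, R., Ceccon, F., Mistry, M., Wiebe, J., & Misener, R. (2019). Approximation algorithms for process systems engineering. arXiv:1909.12328.

Mehlhorn, K. (1975). Nearly optimal binary search trees. *Acta Informatica*, 5, 287–295.

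Quesada, I., & Grossmann, I. E. (1995). Global optimization of bilinear process networks with multicomponent flows. *Computers & Chemical Engineering*, 19, 1219–1242.

Wehe, R. R., & Westerberg, A. W. (1987). An algorithmic procedure for the synthesis of distillation sequences with bypass. *Computers & Chemical Engineering*, 11, 619–627.
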